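# Wobbling Instead of Hovering: Order-Optimal Event-triggered MPC for Drag-Free Quadcopters under a Hard Computation Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server that runs model predictive control (MPC) for $M_\mathrm s$ systems, but completes only $M_\mathrm c$ optimizations per step, must leave some systems in open loop for about $p=\lceil M_\mathrm s/M_\mathrm c\rceil$ steps. Existing designs concentrate on the trigger that selects the systems to serve. For nonlinear systems, however, the growth of the prediction error also depends on the plan being executed. We determine, up to constant factors, the largest worst-case disturbance that any deterministic trigger and planner can tolerate in a fleet of quadcopters. The vehicles are drag-free rigid bodies whose largest moment of inertia is about the thrust axis, and they start at hover with a preloaded plan. Suppose that states and inputs must stay within distance $r$ of hover, with $r$ in a fixed bounded range, and that the undisturbed motion may have root-mean-square size $b\le r$. The optimal tolerance is then of order $rp^{-3}(p^{-1}+b^2)$. Every scheme that converges to hover is thus limited to order $p^{-4}$. An MPC that tracks a coning motion of arbitrarily small fixed amplitude achieves the optimal order $p^{-3}$.

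## I. INTRODUCTION

When many systems share one MPC server, the peak number of simultaneous optimizations determines the hardware. Gräfe and Trimpe [1] cap this number at $M_\mathrm c$. Their server replans for the systems with the largest prediction errors, while the others execute stored input sequences. Using a counting argument from [2], they prove constraint satisfaction and stability for sufficiently small disturbances. Their quadcopter simulations show the tolerable disturbance shrinking as the server becomes more loaded.

In that analysis, the growth of the prediction error is a given property of the plant, and every plan leads to the equilibrium. But a nonlinear plant is more sensitive along some trajectories than along others. This raises a question: *How large a disturbance can the fleet tolerate under the best trigger and the best planner, and should a quadcopter that is waiting for the server plan to hover at all?*

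We answer it for the drag-free rigid-body quadcopter under bounded worst-case disturbances. We assume that the thrust axis has the largest moment of inertia and that the fleet starts at hover with a preloaded plan. Let $r$ be the radius of the constraint set, taken from a fixed bounded range. Let $b^2\le r^2$ bound the average quadratic stage cost of the undisturbed fleet. With $p=\lceil M_\mathrm s/M_\mathrm c\rceil$, the optimal tolerance over deterministic schemes is

$$\hat w^*=\Theta\Big(\frac{r}{p^4}+\frac{r\,b^2}{p^3}\Big).$$

The scheme of [1] has $b=0$. No change of trigger, horizon or constraint tightening can therefore take it beyond order $p^{-4}$, the order suggested by the linearization at hover. Yet every neighborhood of hover contains motions that gain a factor of order $p$. In these motions, the thrust axis circles the vertical without any net spin. The resulting geometric phase makes errors in the angular velocity precess, so that they no longer accumulate into tilt.

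The closest converse result we know is by Antunes and Hespanha [3]. They show that, for a single linear loop, event-triggering cannot improve the $\ell_2$ gain of optimal periodic control at the same average rate. In that setting, error growth does not depend on the plan.

The use of motion to improve open-loop behavior is an old idea. It underlies vibrational control [4], open-loop stable gaits [5] and dynamical decoupling [6]. Multicopters that hover while spinning are studied in [7], and the kinematic effect of coning is classical in inertial navigation [8], [9]. Our contribution is to show that this effect changes the exponent of the computational trade-off, and to prove a matching bound for all deterministic triggers and planners. We know of no earlier result of either kind.

**Notation.** We write $\|\cdot\|$ for the two-norm, $\|x\|_P^2=x^\top Px$, and $e_1,e_2,e_3$ for the unit vectors. The matrix $\omega^\times$ represents $\xi\mapsto\omega\times\xi$, and $[X,Y]=XY-YX$. As in [1], $x(k|t)$ is the value at time $t+k$ of the prediction held at time $t$. The times $t,k$ are integers and $s$ is real. An arbitrary $\bar r>0$ is fixed throughout. The positive constants $c,C$ may change from line to line. They, and the constants in $O(\cdot)$ and $\Theta(\cdot)$, depend only on the vehicle and on $\bar r$, unless other parameters are declared fixed.

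## II. PROBLEM SETTING

Each of the $M_\mathrm s$ identical quadcopters has position $y$, velocity $v$, attitude $R\in SO(3)$ and body rate $\omega$, with

$$\dot y=v,\qquad \dot v=(g+F)Re_3-ge_3,\qquad \dot R=R\omega^\times,\qquad \dot\omega=q(\omega)+\tau. \tag{1}$$

Here $g>0$ is gravity, and $u=(F,\tau)\in\mathbb R^4$ collects the normalized thrust and torques. For principal moments of inertia $J_1,J_2,J_3>0$,

$$q(\omega)=(k_1\omega_2\omega_3,\;k_2\omega_3\omega_1,\;k_3\omega_1\omega_2),\qquad k_1=\tfrac{J_2-J_3}{J_1},\quad k_2=\tfrac{J_3-J_1}{J_2},\quad k_3=\tfrac{J_1-J_2}{J_3}.$$

We write $R=\exp(\vartheta^\times)$ with $\|\vartheta\|\le\pi$, $x=(y,v,\vartheta,\omega)$ and $z=(x,u)$. Hover is $z=0$.

Time is measured in sampling periods, and the input is constant between samples. If $f$ is the exact one-step map of (1), system $i$ obeys

$$x_i(t+1)=f(x_i(t),u_i(t))\oplus w_i(t),\qquad w_i(t)\in\mathbb R^{12},\quad\|w_i(t)\|\le\hat w. \tag{2}$$

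The operation $\oplus$ adds the respective components of $w$ to $y,v,\omega$ and replaces $R$ by $\exp(w_\vartheta^\times)R$. We regard trajectories as solutions of (1) with jumps at integer times. Since $q$ conserves the rotational energy, (1) gives

$$\|x(s)\|\le C\|z(t)\|\qquad\text{for } s\in[t,t+1). \tag{3}$$

**Definition 1 (Scheme).** A *plan* is an infinite input sequence. A *scheme* gives every system an initial plan. At each $t\ge1$, it replaces the plans of at most $M_\mathrm c<M_\mathrm s$ systems. The selection and the new plans may be arbitrary deterministic functions of the present and past states of the whole fleet. Each system executes its latest plan in open loop.

**Definition 2 (Tolerance).** Let $0<r\le\bar r$ and $0\le b\le r$, and let all systems start at $x_i(0)=0$. The tolerance $\hat w^*(r,b)$ is the supremum of all $\hat w$ for which some scheme has both of the following properties.

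(i) $\|z_i(t)\|\le r$ for all $i$, all $t$ and all disturbances in (2).

(ii) Without disturbances,

$$\limsup_{t\to\infty}\frac1{tM_\mathrm s}\sum_{k<t}\sum_i\|z_i(k)\|^2\le b^2.$$

**Remark 1.** Property (ii) holds with $b=0$ whenever the undisturbed states and inputs converge to zero, as they do in [1]. Our architecture differs from that of [1] in allowing a nonzero initial plan. In our design this plan is the same for all systems that start at hover, so it takes one offline optimization.

Two tasks remain. Section III bounds $\hat w^*$ from above, and Section IV constructs an event-triggered MPC that attains the bound up to a constant.

## III. A LIMIT FOR ALL TRIGGERS AND PLANNERS

This section needs no assumption on the moments of inertia. We first remove the trigger from the problem.

**Lemma 1.** *Let a scheme satisfy (i) and (ii), and put $T=\lceil p/4\rceil$. Then there is an undisturbed motion $\bar z$ on $[0,T]$ such that*

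*(a) $\|\bar z(k)\|\le r$ for $k<T$, and its inputs, applied from $\bar x(0)$, keep $\|x(k)\|\le r$ for $k\le T$ under every disturbance bounded by $\hat w$;*

*(b) $V:=\sum_{k<T}\|\bar z(k)\|^2\le2(1+Tb^2)$.*

*Proof.* Consider the undisturbed run. By (ii), there is a time $t_0$ at which the fleet average of $\sum_{k<T}\|z_i(t_0+k)\|^2$ is at most $1+Tb^2$. Fewer than $M_\mathrm s/2$ systems have a sum larger than twice this value.

In any run, the number of systems that receive a plan during $t_0+1,\dots,t_0+T-1$ is at most

$$(T-1)M_\mathrm c\le (p-1)M_\mathrm c/4<M_\mathrm s/4 .$$

Call a system *exposed* if, under the plan it holds after the decision at $t_0$, some admissible disturbance makes $\|x_i\|>r$ within $T$ steps. From $t_0$ on, apply such a disturbance to every exposed system simultaneously. By (i), each of them must receive a new plan during $t_0+1,\dots,t_0+T-1$. Hence fewer than $M_\mathrm s/4$ systems are exposed.

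Some system therefore satisfies the cost bound, is not exposed, and receives no plan during these steps of the undisturbed run. Its motion from $t_0$ on is the required $\bar z$. ∎

**Error dynamics.** Let $\bar z$ be an undisturbed motion, and let $x$ be a disturbed motion with the same inputs. Put $\delta y=y-\bar y$, $\delta v=v-\bar v$, $\delta\omega=\omega-\bar\omega$ and $E=R\bar R^\top$. Between samples, (1) gives the exact equations

$$\delta\dot\omega=A(\bar\omega)\delta\omega+q(\delta\omega),\qquad \dot E=E(\bar R\,\delta\omega)^\times,\qquad \delta\dot v=(E-I)(ge_3+\dot{\bar v}),\qquad \delta\dot y=\delta v, \tag{4}$$

where

$$A(\omega)=\frac{\partial q}{\partial\omega}=\begin{pmatrix}0&k_1\omega_3&k_1\omega_2\\k_2\omega_3&0&k_2\omega_1\\k_3\omega_2&k_3\omega_1&0\end{pmatrix}.$$

Let $\Phi(s,s_0)$ be the transition matrix of $\dot\xi=A(\bar\omega(s))\xi$.

**Theoretical analysis.** The planner influences $\Phi$ through $\bar\omega$. Near hover, only the second-order part of this influence accumulates over time. Both of our bounds rest on this fact.

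**Lemma 2.** *On an interval where $\|\bar\vartheta\|\le1$,*

$$\Phi(s,s_0)=e^{A(\bar\vartheta(s))}\,\Phi_G(s,s_0)\,e^{-A(\bar\vartheta(s_0))},$$

*where $\Phi_G$ is the transition matrix generated by*

$$G=-\tfrac12A(\bar\vartheta\times\bar\omega)-\tfrac12[A(\bar\vartheta),A(\bar\omega)]+O(\|\bar\vartheta\|^2\|\bar\omega\|). \tag{5}$$

*Proof.* With $X=A(\bar\vartheta)$, the substitution $\xi=e^X\eta$ gives

$$G=e^{-X}A(\bar\omega)e^X-e^{-X}\tfrac{d}{ds}e^X .$$

The following identities hold up to $O(\|\bar\vartheta\|^2\|\bar\omega\|)$. The rotation vector satisfies $\dot{\bar\vartheta}=\bar\omega+\frac12\bar\vartheta\times\bar\omega$ [9]. The first term of $G$ is $A(\bar\omega)-[X,A(\bar\omega)]$. Since $A$ is linear, the second is

$$\dot X-\tfrac12[X,\dot X]=A(\bar\omega)+\tfrac12A(\bar\vartheta\times\bar\omega)-\tfrac12[X,A(\bar\omega)].$$

Subtracting yields (5). ∎

**Lemma 3.** *Let $T\ge1$, and let an undisturbed motion have property (a) of Lemma 1 and cost $V=\sum_{k<T}\|\bar z(k)\|^2$. Then $\hat w\le Cr(1+V)/T^4$.*

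*Proof.* The rate disturbances $\pm\hat we_1$ in the first step show that $\hat w\le r$. We may therefore assume $T\ge T_0$ for a constant $T_0$. We first fix a small constant $\varepsilon$, as required in Step 2. We then take $T_0$ large, so that in particular

$$\theta_*:=\frac{64\,r}{gT^2}\le\varepsilon .$$

**Step 1: A tilt of size $\theta_*$ violates the constraints.** Suppose a disturbance acts only on $R$ and $\omega$ and achieves

$$-e_2^\top Ee_3\ge0\ \text{ on }[0,T],\qquad -e_2^\top Ee_3\ge\tfrac12\theta_*\ \text{ on }[T/2,T],\qquad \operatorname{Var}E\le2\theta_*, \tag{6}$$

where $\operatorname{Var}$ is the total variation on $[0,T]$. By (3), $\bar v$ is bounded. Integration by parts thus gives $\int_0^s(E-I)\dot{\bar v}=O(\theta_*)$. By (4),

$$-e_2^\top\delta y(T)\ \ge\ \frac{g\theta_*}2\int_{T/2}^T(T-s)\,ds-CT\theta_*\ \ge\ 4r-\frac{Cr}{T}\ >\ 2r$$

for $T_0$ large. Since $\|\bar y(T)\|\le r$, we obtain $\|y(T)\|>r$. By (a), such a disturbance cannot be bounded by $\hat w$.

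**Step 2: Producing the tilt.** Put $n=1+\lfloor V/\varepsilon^2\rfloor$. It suffices to achieve (6) with disturbances of size at most $Cn\theta_*/T^2$.

*Case 1: $T<8n$.* In each of the first $\lfloor T/2\rfloor$ steps, rotate the attitude about $e_1$ by the angle $\theta_*/\lfloor T/2\rfloor\le24n\theta_*/T^2$. Then $\delta\omega=0$, and $E$ is a rotation about $e_1$ whose angle increases to $\theta_*$. This gives (6).

*Case 2: $T\ge8n$.* Let $\ell=\lfloor T/(8n)\rfloor\ge T/(16n)$. Split $[0,4n\ell]\subseteq[0,T/2]$ into $2n$ blocks of length $2\ell$. Fewer than $n$ blocks contribute more than $\varepsilon^2$ to $V$. Choose $n$ of the others.

On a chosen block $[k_0,k_0+2\ell]$, (3) and (5) give $\bar R=I+O(\varepsilon)$ and $\int\|G\|=O(\varepsilon^2)$. By Lemma 2, $\Phi(s,k_0)=I+O(\varepsilon)$ on this block. Put

$$\sigma=\frac{\theta_*}{n\ell^2},\qquad h_j=\min\{j,\,2\ell-j\}.$$

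Disturb only $\omega$, in such a way that

$$\delta\omega(k_0+j)=\sigma h_j\,\Phi(k_0+j,k_0)e_1,\qquad j=0,\dots,2\ell .$$

Outside the chosen blocks, apply no disturbance, so that $\delta\omega=0$ there. For $s\in[k_0+j,k_0+j+1)$, the first equation in (4) gives

$$\delta\omega(s)=\sigma h_j\big(\Phi(s,k_0)e_1+O(\sigma\ell)\big).$$

The required jumps have size $O(\sigma+\sigma^2\ell^2)$. Because $\sigma\ell^2\le\theta_*\le\varepsilon$, this is $O(\sigma)=O(n\theta_*/T^2)$.

To verify (6), let $\theta(0)=0$, with $\dot\theta=\sigma h_j$ on these unit intervals and $\dot\theta=0$ elsewhere. Since $\sum_jh_j=\ell^2$, we have $\theta=\theta_*$ on $[T/2,T]$. Moreover, $\bar R\,\delta\omega=\dot\theta\,(e_1+O(\varepsilon))$. For small $\varepsilon$, (4) yields $\|\dot E\|\le2\dot\theta$, and hence $E=I+O(\varepsilon)$. It follows that

$$-e_2^\top\dot Ee_3=\dot\theta\,(1+O(\varepsilon))\ge\dot\theta/2 ,$$

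which proves (6). ∎

**Theorem 1.** *For all moments of inertia, all $M_\mathrm c<M_\mathrm s$, and all $r,b$ as in Definition 2,*

$$\hat w^*(r,b)\le C\,\frac r{p^3}\Big(\frac1p+b^2\Big).$$

*Proof.* Apply Lemma 3 to the motion from Lemma 1, and use $T\ge p/4$. ∎

**Remark 2.** The proof has three further consequences.

1. If $r\le\varepsilon/4$ and $T\ge16$, then $V\le Tr^2$ excludes Case 1. For small $r$, the bound thus holds even if only $\omega$ is disturbed.
2. If $J_1=J_2=J_3$, then $\Phi=I$. For small $r$, Case 2 then works with $n=1$, and $\hat w^*\le Cr/p^4$ for every $b$. Any gain near hover must come from the gyroscopic term $q$.
3. Suppose all but $M_\mathrm c$ systems start with the zero plan, as in [1]. Since $TM_\mathrm c<M_\mathrm s$, one of them is not exposed at $t_0=0$, and Lemma 3 applies with $V=0$. A nonzero initial plan is therefore necessary to exceed order $p^{-4}$.

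## IV. EVENT-TRIGGERED MPC AROUND A WOBBLE

Equation (5) suggests moving $\bar\vartheta$ around a small horizontal loop. We build a loop whose symmetries prevent higher-order terms from making the error dynamics unstable.

**Reference motion.** Let $S_1=\operatorname{diag}(-1,1,1)$, $S_2=\operatorname{diag}(1,-1,1)$ and $S=S_1S_2$. For $j=1,2$, define

$$\rho_j(y,v,\vartheta,\omega,F,\tau)=(S_jy,\,-S_jv,\,-S_j\vartheta,\,S_j\omega,\,F,\,-S_j\tau).$$

This map sends $R$ to $S_jRS_j$. We have $q(S_j\omega)=-S_jq(\omega)$ and $S_j\omega^\times S_j=-(S_j\omega)^\times$. Hence, if $z(s)$ solves (1), so does $\rho_jz(-s)$.

Let $\chi(s)=1-s^2$ on $[-1,1]$, extended by $\chi(s+2)=-\chi(s)$, and put

$$\vartheta^1(s)=(\chi(s),\,\chi(s-1),\,0).$$

This curve is $C^1$, and its second derivative is constant between integers. The function $(\vartheta^1\times\dot\vartheta^1)_3$ has period one, with

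$$\int_0^1(\vartheta^1\times\dot\vartheta^1)_3\,ds=\int_0^1(2-2s+2s^2)\,ds=\tfrac53 . \tag{7}$$

**Lemma 4.** *For every sufficiently small $a\ge0$, there is an undisturbed motion $z^\circ$ on $\mathbb R$, with inputs constant between integers, such that $\|z^\circ\|\le Ca$,*

$$\vartheta^\circ=a\vartheta^1+O(a^2),\qquad\omega^\circ=a\dot\vartheta^1+O(a^2),$$

*and*

$$\omega^\circ(-s)=S_1\omega^\circ(s),\qquad\omega^\circ(s+10)=S\omega^\circ(s),\qquad\vartheta^\circ(s+10)=S\vartheta^\circ(s). \tag{8}$$

*Proof.* Complete $\vartheta^1$ to a solution $z^1$ of the linearization of (1) at hover. To do so, take $F=0$, $\omega=\dot\vartheta^1$ and $\tau=\ddot\vartheta^1$, and let $y$ be the unique periodic zero-mean solution of $\ddot y=g\,\vartheta^1\times e_3$.

We have $\vartheta^1(-s)=-S_1\vartheta^1(s)$ and $\vartheta^1(10-s)=-S_2\vartheta^1(s)$. By the uniqueness of $y$, the state $x^1(0)$ is fixed by $\rho_1$, and $x^1(5)$ is fixed by $\rho_2$.

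The linearization consists of integrator chains of lengths $4,4,2,2$, so its sampled version is controllable in five steps. By the implicit function theorem, there are inputs $au^1(k)+O(a^2)$, $k=0,\dots,4$, that steer (1) exactly from $ax^1(0)$ to $ax^1(5)$.

Extend this arc by $z^\circ(-s)=\rho_1z^\circ(s)$ and $z^\circ(10-s)=\rho_2z^\circ(s)$, taking the inputs right-continuous. The state is continuous because the two endpoints are fixed by the respective reflections. Finally, $z^\circ(s+10)=\rho_2\rho_1z^\circ(s)$, which gives (8). ∎

**Planner.** Let $(A_\mathrm h,B_\mathrm h)$ be the sampled linearization at hover. Choose a gain $K_\mathrm f$ and a matrix $P\succ0$ such that $A_\mathrm h+B_\mathrm hK_\mathrm f$ has induced $P$-norm at most $1/4$. Choose $L$ with $\|K_\mathrm f\xi\|\le L\|\xi\|_P$ for all $\xi$. Write

$$\tilde x_k=x(k|t)-x^\circ(t+k),\qquad\tilde u_k=u(k|t)-u^\circ(t+k).$$

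For a selected system and any horizon $N\ge1$, the server solves the contractive MPC problem (cf. [10])

$$\begin{aligned}\min_{u(\cdot|t)}\ &\sum_{k<N}\big(\|\tilde x_k\|^2+\|\tilde u_k\|^2\big)\\ \text{s.t. }\ &x(0|t)=x(t),\quad x(k+1|t)=f(x(k|t),u(k|t)),\\ &\|\tilde x_{k+1}\|_P\le\tfrac12\|\tilde x_k\|_P,\quad\|\tilde u_k\|\le L\|\tilde x_k\|_P\qquad(k<N).\end{aligned} \tag{9}$$

For $k\ge N$, the plan continues with $\tilde u_k=K_\mathrm f\tilde x_k$, evaluated along the prediction as in [1]. By the mean value theorem, this terminal law satisfies both inequalities in (9) whenever $a$ and $\tilde x_k$ are small. Hence (9) is feasible for small $a$ and $\tilde x_0$, and the inequalities then hold along the entire plan.

**Trigger.** Put $\mu=\min\{p,a^{-2}\}$, with $\mu=p$ for $a=0$. We take $a\le1$, so that $\mu\ge1$. Prediction errors are measured by

$$d(x,\bar x)=\max\Big\{\|\delta\omega\|,\ \frac{\|(E-I)e_3\|}{\mu},\ \frac{\|E-I\|}{p},\ \frac{\|\delta v\|}{\mu p},\ \frac{\|\delta y\|}{\mu p^2}\Big\}.$$

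All initial plans come from (9). At each $t\ge1$, the server selects the $M_\mathrm c$ systems with the largest priorities

$$d_i(t)=d\big(x_i(t),\,x_i(1|t-1)\big). \tag{10}$$

The other systems shift their plans and predictions by one step. This is the selection rule of [1], with a weighted error in place of the Euclidean one.

**Assumption.** We require the mass distribution of a typical flat quadcopter.

**Assumption 1.** $J_3>\max\{J_1,J_2\}$.

It implies $k_1<0<k_2$ and $|k_3|<1$.

**Theoretical analysis.** Let $\Phi^\circ$ be the matrix $\Phi$ along $z^\circ$, and let $\Pi=\operatorname{diag}(1,1,0)$. The next lemma says that, to first order, a rate error stays bounded and causes only a bounded tilt.

**Lemma 5.** *Under Assumption 1, for all sufficiently small $a\ge0$ and all $s_0\le s_1$,*

$$\|\Phi^\circ(s_1,s_0)\|\le C,\qquad\Big\|\Pi\int_{s_0}^{s_1}R^\circ(s)\Phi^\circ(s,s_0)\,ds\Big\|\le C\min\{s_1-s_0,\ a^{-2}\}.$$

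*Proof.* The case $a=0$ is immediate. Let $a>0$ and define $\Psi=S\Phi^\circ(10,0)$.

**Step 1: Symmetries.** We have $A(S\omega)=SA(\omega)S$. Hence (8) gives, for all $j\in\mathbb Z$,

$$\Phi^\circ(10j+s,0)=S^j\Phi^\circ(s,0)\Psi^j,\qquad R^\circ(10j+s)=S^jR^\circ(s)S^j. \tag{11}$$

Similarly, $A(S_1\omega)=-S_1A(\omega)S_1$ gives $\Phi^\circ(-s,0)=S_1\Phi^\circ(s,0)S_1$. Setting $s=10$ and using (11), we find $S_1\Psi S_1=\Psi^{-1}$. Also, $\det\Psi=1$, because $A$ is traceless and $\det S=1$.

**Step 2: The spectrum of $\Psi$.** By (5) and Lemma 4,

$$G=-\tfrac{a^2}2(\vartheta^1\times\dot\vartheta^1)_3\,\Lambda+O(a^3),$$

where

$$\Lambda=A(e_3)+[A(e_1),A(e_2)]=\begin{pmatrix}0&k_1(1-k_3)&0\\k_2(1+k_3)&0&0\\0&0&0\end{pmatrix}.$$

Let $X_0=A(\vartheta^\circ(0))$. Lemma 2, (7), (8) and the identity $S\Lambda=-\Lambda$ yield

$$e^{-X_0}\Psi e^{X_0}=S\,\Phi_G(10,0)=S+\tfrac{25}3a^2\Lambda+O(a^3).$$

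By Assumption 1, $\Lambda$ has the eigenvalues $\pm\mathrm i\nu$ and $0$, where $\nu^2=-k_1k_2(1-k_3^2)>0$. In a fixed eigenbasis of $\Lambda$, the last matrix is therefore

$$\operatorname{diag}\big(-1+\tfrac{25}3\mathrm i\nu a^2,\ -1-\tfrac{25}3\mathrm i\nu a^2,\ 1\big)+O(a^3).$$

The diagonal entries are at least $ca^2$ apart. For small $a$, this matrix is thus diagonalized by a matrix $I+O(a)$, and its eigenvalues lie within $O(a^3)$ of the diagonal entries.

By Step 1, the spectrum is invariant under inversion. The only eigenvalue near $1$ must then equal $1$. The other two are complex conjugates with product $1$, so they have modulus one. Consequently,

$$\sup_{j\in\mathbb Z}\|\Psi^j\|\le C,\qquad\|(I+\Psi)^{-1}\|\le Ca^{-2}. \tag{12}$$

**Step 3: The bounds.** By (11) and (12), $\Phi^\circ(s,0)$ and its inverse are uniformly bounded. This proves the first claim, and it bounds the integral by $C(s_1-s_0)$.

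Let $\Gamma=\int_0^{10}R^\circ(s)\Phi^\circ(s,0)\,ds$. Since $\Pi S=-\Pi$, (11) gives

$$\Pi\int_{10j_0}^{10j_1}R^\circ(s)\Phi^\circ(s,0)\,ds=\Pi\Gamma\sum_{j=j_0}^{j_1-1}(-\Psi)^j=\Pi\Gamma(I+\Psi)^{-1}\big((-\Psi)^{j_0}-(-\Psi)^{j_1}\big).$$

By (12), this is $O(a^{-2})$. Incomplete intervals at the two ends contribute $O(1)$. Multiplying on the right by the bounded matrix $\Phi^\circ(s_0,0)^{-1}$ finishes the proof. ∎

We now pass to the nonlinear error along an actual plan. The following estimate takes the place of the error-propagation assumption in [1].

**Lemma 6.** *Under Assumption 1, there are constants $\eta>0$ and $K\ge1$ with the following property for all sufficiently small $a$. Let $\bar z$ be an undisturbed motion with $\|\bar z(t+k)-z^\circ(t+k)\|\le\eta2^{-k}$ for $k\ge0$. Let $x$ follow (2) with the same inputs, and suppose that*

$$D:=d(x(t),\bar x(t))+p\hat w\le\eta/p^2 .$$

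*Then $d(x(t+k),\bar x(t+k))\le KD$ for $0\le k\le p$.*

*Proof.* We may assume $D>0$. All estimates below are on $[t,t+p]$. By smoothness of (1), $\int(\|\bar\omega-\omega^\circ\|+\|\bar R-R^\circ\|)\le C\eta$. The jumps in each of $\delta\omega$, $E$, $\delta v$ and $\delta y$ have total size at most $p\hat w\le D$.

**Step 1: Body rate.** Variation of constants in (4) gives

$$\delta\omega(s)=\int_{[t,s]}\Phi^\circ(s,s')\,dm(s'). \tag{13}$$

The vector measure $m$ has atoms of total size at most $D$, namely $\delta\omega(t)$ and the jumps. It also has the density $\zeta=A(\bar\omega-\omega^\circ)\delta\omega+q(\delta\omega)$.

As long as $\int_t^s\|\zeta\|\le D$, Lemma 5 gives $\|\delta\omega\|\le CD$ on $[t,s]$. This in turn implies

$$\int_t^s\|\zeta\|\le C(\eta D+pD^2)\le D/2$$

for small $\eta$. By continuity, the condition never fails. Thus $m$ has total variation at most $2D$, and $\|\delta\omega\|\le CD$ throughout.

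**Step 2: Attitude.** By (4) and Step 1, both $\|E-I\|$ and $\operatorname{Var}E$ are at most $CpD$.

**Step 3: Tilt.** Between jumps,

$$\dot Ee_3=(R^\circ\delta\omega)\times e_3+O\big((\|\bar R-R^\circ\|+\|E-I\|)\,\|\delta\omega\|\big).$$

The remainder integrates to $O(\eta D+p^2D^2)=O(D)$. The integral of the first term has norm $\|\Pi\int R^\circ\delta\omega\|$. Insert (13) and exchange the order of integration. Lemma 5 then bounds this norm by $C\mu D$. Hence $\|(E-I)e_3\|\le C\mu D$.

**Step 4: Translation.** Integration by parts and Step 2 give $\int(E-I)\dot{\bar v}=O(pD)$. With Step 3 and (4), we obtain $\|\delta v\|\le C\mu pD$, and then $\|\delta y\|\le C\mu p^2D$. ∎

**Theorem 2.** *Let Assumption 1 hold. There are constants $c,C$ such that the following is true whenever $0\le a\le c$, $\max_i\|x_i(0)\|\le c$ and $\hat w\mu p^3\le c$. Under the trigger (10), with initial plans from (9), every problem (9) that the server encounters is feasible. Moreover, for all $i$, all $t$ and all admissible disturbances,*

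$$\|z_i(t)-z^\circ(t)\|\le C\big(2^{-t}\|x_i(0)-x^\circ(0)\|+\hat w\mu p^3\big). \tag{14}$$

*Proof.* Set $d_i(0)=0$ and $\Delta_i(t)=\|x_i(0|t)-x^\circ(t)\|_P$. We prove by induction on $t$ that

$$d_i(t)\le K(K+1)p\hat w,\qquad\Delta_i(t)\le2^{-t}\Delta_i(0)+2C_1\hat w\mu p^3, \tag{15}$$

where the constant $C_1$ is fixed in Step 2. Both bounds hold at $t=0$.

Assume that they hold before time $t$. For small $c$, all earlier optimizations were then feasible. By the inequalities in (9), every prediction held before time $t$ satisfies the hypothesis on $\bar z$ in Lemma 6. We also have $(K+1)p\hat w\le\eta/p^2$.

**Step 1: Priorities.** We use the counting argument of [1, Lemma 1] and [2].

*Case 1.* System $i$ received a plan during $[t-p,t-1]$, possibly its initial one. Lemma 6, started at the last such time, gives $d_i(t)\le Kp\hat w$.

*Case 2.* Otherwise $t>p$, and the $pM_\mathrm c\ge M_\mathrm s$ selections in this interval went to at most $M_\mathrm s-1$ systems. Some system $j$ was thus selected twice. Let $t'$ be the time of its second selection. The trigger and Case 1 give

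$$d_i(t')\le d_j(t')\le Kp\hat w .$$

Lemma 6, started at $t'$, now gives $d_i(t)\le K(K+1)p\hat w$.

**Step 2: States and inputs.** The predicted attitude is close to $I$. So is the true attitude, because $\|E-I\|\le p\,d_i(t)$ is small. Hence $\|\vartheta-\bar\vartheta\|\le C\|E-I\|$. The definition of $d$ and Step 1 then give

$$\|x_i(t)-x_i(1|t-1)\|_P\le C_1\hat w\mu p^3$$

for a constant $C_1$. By contraction of the plan,

$$\|x_i(1|t-1)-x^\circ(t)\|_P\le\Delta_i(t-1)/2 .$$

Both $x_i(t)$ and $x_i(1|t-1)$ therefore lie within $P$-distance $2^{-t}\Delta_i(0)+2C_1\hat w\mu p^3$ of $x^\circ(t)$. One of them is $x_i(0|t)$. This proves (15), feasibility at time $t$, and the state part of (14). The input part follows from $\|u_i(t)-u^\circ(t)\|\le L\Delta_i(t)$. ∎

Combining the two sections gives the main result.

**Theorem 3.** *Under Assumption 1, for all $M_\mathrm c<M_\mathrm s$, $0<r\le\bar r$ and $0\le b\le r$,*

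$$c\,\frac r{p^3}\Big(\frac1p+b^2\Big)\ \le\ \hat w^*(r,b)\ \le\ C\,\frac r{p^3}\Big(\frac1p+b^2\Big).$$

*Proof.* The upper bound is Theorem 1. For the lower bound, take $a=c_1b$ and $\hat w=c_2r/(\mu p^3)$. If the constants $c_1,c_2$ are small enough, Theorem 2 applies with $x_i(0)=0$. Together with Lemma 4, it gives

$$\|z_i(t)\|\le Ca+C\hat w\mu p^3\le b/2+r/2\le r .$$

The scheme does not use the value of $\hat w$. Applying Theorem 2 with $\hat w=0$ thus shows that $\|z_i(t)\|\le b/2$ in the undisturbed run. Both properties of Definition 2 hold. Finally,

$$1/\mu=\max\{1/p,\,a^2\}\ge c\,(1/p+b^2).\qquad∎$$

**Remark 3.** Fix $r$ and $b$, and let $\hat w\to0$. By Theorem 3, the largest feasible ratio $M_\mathrm s/M_\mathrm c$ is $\Theta(\hat w^{-1/4})$ if $b=0$, and $\Theta(\hat w^{-1/3})$ if $b>0$. Since $\bar r$ is arbitrary, spins and flips within any fixed bounds give no better exponent than a small wobble.

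Setting $b=r$ gives the best achievable accuracy. If $\hat wp^3$ is below a small constant, the smallest radius within which the fleet can be held is

$$\Theta\big(\min\{\hat wp^4,\ \hat w^{1/3}p\}\big).$$

**Remark 4.** Theorem 2 also holds for round-robin selection, since Case 1 then always applies. In this worst-case problem, the best trigger therefore improves on round-robin by at most a constant factor. The factor $p$ is gained by the planner.

## V. EXAMPLE

The following closed-form calculation illustrates the mechanism and its size. It uses continuously varying torques and is not part of the proofs. We have not run simulations.

Take $J_3=2J_1=2J_2$ and the coning attitude

$$\bar\vartheta(s)=a(\cos\Omega s,\ \sin\Omega s,\ 0).$$

The vehicle never turns by more than the angle $a$. Nevertheless, its body rate about the thrust axis is the nonzero constant $\bar\omega_3=-\Omega(1-\cos a)$. For an error with $\delta\omega_3=0$, (4) becomes

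$$\frac d{ds}(\delta\omega_1+\mathrm i\,\delta\omega_2)=\mathrm i\,\bar\omega_3\,(\delta\omega_1+\mathrm i\,\delta\omega_2).$$

At hover, this error would remain constant, and the tilt would grow linearly. Under coning, the error rotates as it would on a spinning vehicle.

For $a=0.3$ rad and $\Omega=10$ rad/s, one rotation of the error takes about 14 s. This is 140 steps at the sampling time used in [1]. The benefit should thus be expected on heavily loaded servers, and not in the ten-vehicle fleet simulated there.

## VI. CONCLUSION

For drag-free quadcopters that satisfy Assumption 1 and start with a preloaded plan, we determined the worst-case disturbance tolerance under a hard computation budget up to constant factors. Requiring convergence to hover costs a factor of order $M_\mathrm s/M_\mathrm c$, regardless of the trigger. A wobble of any fixed small amplitude recovers this factor, and the added tolerance is of the order $r/p^3$ times the nominal stage cost that one is willing to pay.

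The constants are not optimized. Our guarantee covers weighted priorities and round-robin, but not the unweighted priorities of [1]. Aerodynamic damping, onboard feedback between updates and random disturbances lie outside the model and may change the exponents.
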